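# A Short Proof That Non-Negative Ternary Quartics Are Sums of Squares, Using a Maximal Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Hilbert states that every non-negative real quartic form in three variables is a sum of squares of quadratic forms. It underlies the "slices" algorithm of Keren, Osadchy and Shahar for the Perspective-n-Point (PnP) problem. We give a short, self-contained proof. For a positive definite quartic $f$, take as a basis three points of $\{f\le 1\}$ with maximal determinant. In these coordinates, $f$ is one fixed sum of two squares plus a non-negative quadratic form in $yz,zx,xy$. A limit gives the general case. The proof yields five squares, and a brief supplement yields four. Hilbert's sharper count of three, which is not part of the theorem as stated for PnP, is not proved here.

**Keywords:** ternary quartics; sums of squares; Auerbach bases; polynomial optimization

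## 1. Introduction

Certifying that a polynomial is non-negative is a basic task in polynomial optimization. The usual certificate is a representation as a Sum Of Squares (SOS), which can be sought by semidefinite programming. Hilbert [1] showed that this certificate does not always exist, but that it does for quartic forms in three variables. Keren, Osadchy and Shahar [2] applied his result to camera pose estimation: they minimize a quartic over two-dimensional slices of the sphere $S^3$, and the theorem makes the SOS relaxation exact on each slice.

We first fix the terminology. A *form* is a homogeneous polynomial with real coefficients. It is *positive definite* if it is positive away from the origin. We write

$$v=(x^2,xy,xz,y^2,yz,z^2).$$

The following is Theorem 1 of [2], where the reader is referred to the literature for its proof.

**Theorem 1** (Hilbert). *Every non-negative quartic form $f(x,y,z)$ is a sum of squares of quadratic forms. Equivalently, $f=vBv^t$ for some positive semidefinite $6\times 6$ matrix $B$.*

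The two statements are equivalent because the positive semidefinite matrices are exactly the sums $B=\sum_i b_i^tb_i$, with $b_i$ row vectors, and then $vBv^t=\sum_i(b_iv^t)^2$.

Hilbert also showed that three squares suffice. Modern accounts of his argument appear in [3,4], and other proofs of that refinement in [5,6]. Proofs of Theorem 1 itself include [7–12]. Our contribution is a simpler proof of Theorem 1, whose only tools are compactness, determinants, and the diagonalization of a quadratic form.

Section 2 reviews the closest earlier proofs, and Section 3 gives the new one. Section 4 contains two supplements, neither of which is needed for Theorem 1. Section 5 concludes.

## 2. The Existing Elementary Proofs

The elementary proofs known to us follow three main routes.

- **Creating zeros one at a time.** Choi and Lam [7] reduce to extremal non-negative forms and analyze their real zeros. In the constructive version of Xu and Yao [9], squares are subtracted to pass from no zero to one, then to two, and then to three. The second and third stages split into cases and subcases, because a zero may be degenerate. Collinear zeros need a further argument.
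- **Arithmetic of binary forms.** Pfister's proof [8], reproduced in [6, Sections 1–3], is the shortest we know. One subtraction gives a form $f_2z^2+f_3z+f_4$, and there are three cases according to the rank of $f_2$. In the main case, the sextic $4f_2f_4-f_3^2$ is factored into real quadratics. Each factor is written as $\eta^2+f_2\xi^2$, and these expressions are multiplied by a composition identity. A divisibility argument over $\mathbb C$ then produces the squares.
- **Duality.** Grinshpan and Woerdeman [10] use a separation theorem and classify the extreme rays of the dual cone by rank. Blekherman, Smith and Velasco [11] use duality and algebraic geometry to prove a much more general theorem.

Our proof belongs to the first route, but it creates three linearly independent zeros in a single subtraction. It borrows two ideas:

- Choosing a basis of maximal determinant is the classical proof of Auerbach's lemma on normed spaces; see Day [13] and Taylor [14]. The argument does not need the unit ball to be convex.
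- A non-negative ternary quartic that vanishes at the three coordinate points is a non-negative quadratic form in $yz,zx,xy$. This is well known; see [9, Lemma 4] and [12, Section 7.5].

Both are proved below, as is the standard limit argument (compare [6, Lemma 3.6]). What we have not found in earlier work is the link between them, which is Step 2: in an Auerbach basis, the *same* sum of squares can be subtracted from every positive definite quartic.

## 3. The Proof: Three Zeros in One Step

**Proof of Theorem 1.** We show that five squares suffice. In Steps 1–3, $f$ is assumed to be positive definite.

*Step 1: Choosing coordinates.* The set $K=\{p\in\mathbb R^3: f(p)\le 1\}$ is compact and contains a neighborhood of the origin. Choose $e_1,e_2,e_3\in K$ maximizing $|\det(e_1,e_2,e_3)|$. The maximum is positive, so these vectors form a basis. Linear substitutions preserve sums of squares, so we may take $x,y,z$ to be the coordinates in this basis.

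Let $p=(x,y,z)\in K$. Replacing $e_1$ by $p$ multiplies the determinant by $x$, so $|x|\le 1$. Likewise $|y|,|z|\le1$. Applying this to $p/f(p)^{1/4}$, for an arbitrary $p\neq0$, gives

$$f(x,y,z)\ \ge\ \max(x^4,y^4,z^4). \tag{1}$$

*Step 2: Subtracting two squares.* Consider the symmetric form

$$s=x^4+y^4+z^4-x^2y^2-y^2z^2-z^2x^2=\Big(x^2-\frac{y^2+z^2}{2}\Big)^2+\frac34\,(y^2-z^2)^2. \tag{2}$$

It satisfies $s\le\max(x^4,y^4,z^4)$. Indeed, by symmetry we may assume $x^2\ge y^2$ and $x^2\ge z^2$, and then

$$x^4-s=y^2(x^2-y^2)+z^2(x^2-z^2)+y^2z^2\ge0 .$$

By (1), the form $g=f-s$ is non-negative. Since $f(e_i)\le 1=s(e_i)$, it vanishes at $e_1,e_2,e_3$.

*Step 3: The remainder.* As $g(e_1)=0$, there is no $x^4$ term in $g$. For fixed $y,z$, the form $g$ is therefore a non-negative polynomial of degree at most three in $x$, so its $x^3$ coefficient also vanishes. The same holds for $y$ and $z$. The only monomials left are

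$$y^2z^2,\quad z^2x^2,\quad x^2y^2,\quad x^2yz,\quad xy^2z,\quad xyz^2 .$$

Hence $g=Q(yz,zx,xy)$ for a quadratic form $Q$. From

$$(abc)^2\,Q(a,b,c)=g(bc,ca,ab)\ge0$$

we get $Q(a,b,c)\ge0$ when $abc\ne0$, and by continuity everywhere. Thus $Q$ is a sum of three squares of linear forms, and

$$f=s+Q(yz,zx,xy) \tag{3}$$

is a sum of five squares of quadratic forms.

*Step 4: Passing to the limit.* If $f$ is only non-negative, Steps 1–3 give quadratic forms $q_{i,k}$, written in the original coordinates, with

$$f+\tfrac1k(x^2+y^2+z^2)^2=q_{1,k}^2+\dots+q_{5,k}^2\qquad(k=1,2,\dots).$$

This identity bounds the $q_{i,k}$ uniformly on the unit sphere. The space of quadratic forms is finite-dimensional, so along a subsequence $q_{i,k}\to q_i$ for every $i$. Then $f=q_1^2+\dots+q_5^2$. □

## 4. Two Supplements

### 4.1. Reducing the Number of Squares

Pfister's proof [8] gives four squares. The same count follows from Equation (3) by moving weight between its two terms until a rank drops. For a general rank reduction to the same effect, due to Barvinok, see [10, Section 4].

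**Corollary 1.** *Every non-negative ternary quartic form is a sum of four squares of quadratic forms.*

**Proof.** By the argument of Step 4, we may assume that $f$ is positive definite, and hence given by (3). For $-\frac12\le t\le1$, put

$$s_t=\big(x^2+t(y^2+z^2)\big)^2+(1-t^2)(y^2-z^2)^2,$$

$$Q_t(a,b,c)=Q(a,b,c)-(4t^2-1)a^2-(2t+1)(b^2+c^2).$$

Expanding gives $f=s_t+Q_t(yz,zx,xy)$. Since $Q_{-1/2}=Q$, there is a largest $t\in[-\frac12,1]$ for which $Q_t$ is non-negative. If $t=1$, then $s_t$ is one square and $Q_t$ is a sum of three. If $t<1$, maximality forces $Q_t$ to be singular, so $s_t$ and $Q_t$ are each sums of two squares. □

### 4.2. The Guarantee for the Slices Method

We next derive the guarantee for which Theorem 1 is used in [2]. Let $p_4(x,y,z,w)$ be a quartic form, with minimum $m$ and maximum $M$ on $S^3$. For an integer $n\ge1$, the slices of [2] are cut out by the hyperplanes

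$$w=\beta z\quad\text{and}\quad z=\beta w,\qquad \beta=j/n,\quad j=-n,\dots,n.$$

For each such hyperplane $H$, let $\gamma_H$ be the largest $\gamma$ for which $p_4-\gamma\|\cdot\|^4$, restricted to $H$, is a sum of squares. In [2], the error of the method is estimated to be $O(1/n)$. Expanding around a minimizer gives $O(1/n^2)$.

**Corollary 2.** *Each $\gamma_H$ equals the minimum of $p_4$ on $H\cap S^3$, and*

$$0\le\min_H\gamma_H-m\le\frac{M-m}{n^2}.$$

**Proof.** By Theorem 1, the restriction of $p_4-\gamma\|\cdot\|^4$ to $H$ is a sum of squares exactly when it is non-negative. By homogeneity, this means that $p_4\ge\gamma$ on $H\cap S^3$. This proves the first claim and the lower bound.

Let $u=(x,y,z,w)\in S^3$ be a minimizer. By the symmetry of the family of hyperplanes, we may assume $|w|\le|z|$. Some $\beta=j/n$ satisfies $|w-\beta z|\le\frac1{2n}$, so the corresponding $H$ is within distance $\frac1{2n}$ of $u$. The normalized orthogonal projection of $u$ onto $H$ is therefore $u'=u\cos\theta+e\sin\theta$, where $e\perp u$ is a unit vector and $|\sin\theta|\le\frac1{2n}$.

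The binary form $p_4(au+be)-m(a^2+b^2)^2$ is non-negative and vanishes at $(1,0)$. As in Step 3, it has no $a^4$ or $a^3b$ term. It thus equals $b^2r(a,b)$ for a non-negative quadratic form $r$. At the two orthonormal vectors $(1,\pm1)/\sqrt2$ we have $r\le2(M-m)$. Hence the trace of $r$, and with it the maximum of $r$ on the unit circle, is at most $4(M-m)$. It follows that

$$\gamma_H-m\le p_4(u')-m\le4(M-m)\sin^2\theta\le\frac{M-m}{n^2}.\qquad\square$$

## 5. Conclusions and Future Work

For positive definite $f$, the proof of Theorem 1 rests on the chain

$$f\ \ge\ \max(x^4,y^4,z^4)\ \ge\ s,$$

which holds in a basis of maximal determinant, with equality at the three basis vectors. The three zeros of $f-s$ are linearly independent by construction, so degenerate and collinear zeros never have to be examined. The proof also needs no extreme rays, separation theorem, polynomial factorization, or complex numbers.

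We do not know whether a similar choice of coordinates can give Hilbert's bound of three squares.
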